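# ARE QUASICONVEX FUNCTIONS ALMOST EVERYWHERE SUPPORTED BY THEIR GRADIENTS ?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often the $Q$-subdifferential of Martínez-Legaz and Sach and its variant, the $R$-subdifferential of Penot, are nonempty. We show that a quasiconvex function on $\mathbb R^n$ is locally supported, at almost every point where it has a nonzero gradient, by a rescaled linear-fractional function with the same gradient. At almost all these points the gradient is an $R$-subgradient if the function is upper semicontinuous, and a $Q$-subgradient if it is strictly quasiconvex. At almost every such point whose face in the sublevel set is bounded, we characterize the nonemptiness of the $Q$-subdifferential and, for functions bounded below, that of Plastria's subdifferential. In contrast, every infinite dimensional Banach space carries a Lipschitzian quasiconvex function without critical points whose $R$-subdifferential is empty almost everywhere on each line of a certain direction.

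## 1 Introduction

The gradient of a convex function provides both an approximation and a minorant. For quasiconvex functions the first role is well understood. Crouzeix [4] proved that they are almost everywhere differentiable on $\mathbb R^n$, and his theorem has been extended in several directions ([1], [3], [18], [20]). The second role is the purpose of the subdifferential $\partial^Q$ of Martínez-Legaz and Sach [13] and of the variant $\partial^R$ introduced by Penot in the last section of [16]. Both require
$$f(x+u)-f(x)\ge \langle y,u\rangle-o(1)\,|\langle y,u\rangle|\qquad (u\to0),$$
whereas differentiability only gives the error $o(1)\|u\|$. The difference lies in the directions which are almost tangent to the level set. It is natural to ask whether Crouzeix's theorem survives with the smaller error. We have not found this question in the literature.

Let us describe what is available. The sets $\partial^Qf(x)$ and $\partial^Rf(x)$ are nonempty when $f=h\circ g$, with $g$ convex and continuous, $h$ nondecreasing and $h'(g(x))>0$ ([13], [16] Proposition 49). The usual existence results for Plastria's subdifferential require a Lipschitz condition on a whole sublevel set ([12], [17], [16] Corollary 32). Krylov's second order expansion of functions which are convex in one variable and monotone in the other ([10], Appendix 2) yields the inequality above at almost every noncritical point where the level surface has positive Gauss curvature. But this curvature may vanish almost everywhere, even on strictly convex surfaces.

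One may also see the question as one about the derivative of $r\mapsto\sup\{\langle y,z\rangle: f(z)\le r\}$. Envelope theorems which identify such a derivative at a prescribed parameter assume that the velocity is continuous, or some equidifferentiability ([5], [15]; see also [21] Lemma 3.2 for Wulff shapes). Those which hold for almost every parameter ([15]) keep $y$ fixed. Here $y=\nabla f(x)$ and $r=f(x)$ vary together, and these pairs may form a null set.

We answer the question without assumptions on curvature or on the continuity of the gradient. Section 2 displays two obstructions. Section 3 contains our tool, an envelope theorem for monotone families of convex functions which only needs pointwise derivatives. In section 4 we deduce that any quasiconvex function on $\mathbb R^n$ has a rescaled linear-fractional local minorant at almost every point where its gradient is nonzero. This settles the case of $\partial^R$. In section 5 we prove that, for almost every such point, $f$ is differentiable on the whole relative interior of the corresponding face of the sublevel set, and that $1/\|\nabla f\|$ is affine there. When the face is bounded, this affine function decides whether $\partial^Qf(x)$ is nonempty; if $f$ is also bounded below, it does the same for Plastria's subdifferential. Section 6 shows that finite dimension is essential.

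## 2 Specific subdifferentials at regular points

Let $X$ be a normed space and let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$. We write $[f<r]$ and $[f\le r]$ for the sublevel sets. The subdifferentials of **Greenberg-Pierskalla** [9] and of **Plastria** [17] are given by
$$y\in\partial^*f(x)\ \text{ iff }\ \langle y,z-x\rangle<0\quad\forall z\in[f<f(x)],$$
$$y\in\partial^<f(x)\ \text{ iff }\ \langle y,z-x\rangle\le f(z)-f(x)\quad\forall z\in[f<f(x)].$$
Let $Q$ be the set of nondecreasing $q:\mathbb R\to\overline{\mathbb R}$ with $q(0)=0$ and $q'(0)=1$. The **$Q$-subdifferential** is given by
$$y\in\partial^Qf(x)\ \text{ iff }\ \exists q\in Q\quad\forall u\in X\quad f(x+u)-f(x)\ge q(\langle y,u\rangle).$$
For the **$R$-subdifferential** the right-hand side is replaced by $(1+\alpha(u))\langle y,u\rangle$, where $\alpha:X\to\overline{\mathbb R}$ has limit $0$ at $0$. Thus $y\in\partial^Rf(x)$ iff $x$ minimizes $f$ on $x+\ker y$ and, for each $\varepsilon>0$,
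$$f(x+u)-f(x)\ge\langle y,u\rangle-\varepsilon|\langle y,u\rangle|\quad\text{for all $u$ near }0.\tag{1}$$
One has $\partial^Qf(x)\subset\partial^Rf(x)\subset\partial^-f(x)$, the last set being the Fréchet subdifferential.

Until section 6, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is quasiconvex and $n\ge2$. We denote Lebesgue measure by $|\cdot|$ and Hausdorff measure by $\mathcal H^{n-1}$. By [4], $f$ is Fréchet differentiable at almost every (a.e.) point of its domain. If $\nabla f(x)=0$, both $\partial^Qf(x)$ and $\partial^Rf(x)$ equal $\{0\}$ when $x$ is a minimizer and are empty otherwise. So our question concerns the set $D$ of *regular points*, those at which $f$ is differentiable with a nonzero gradient. As for any function, $D$ is a Borel set on which $f$ and $\nabla f$ are Borel.

For $x\in D$ we always set $r:=f(x)$ and $y:=\nabla f(x)$. The set $[f<r]$ has nonempty interior, and quasiconvexity gives
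$$f(z)\le r\ \Longrightarrow\ \langle y,z-x\rangle\le0.\tag{2}$$

The first example shows that exceptional points must be allowed. Here *strictly quasiconvex* means quasiconvex and nonconstant on each nondegenerate segment of the domain.

**Example.** Let $\theta(t):=t/(4+4t^2)$ and
$$\gamma(\xi,s):=s-\xi^2+|s|\,\theta\big(\xi/\sqrt{|s|}\big),\qquad \gamma(\xi,0):=-\xi^2.$$
The function $\gamma$ is locally Lipschitzian and strictly concave in $\xi$, and its difference quotients in $s$ lie in $[1/2,3/2]$. It is $C^1$ off the origin. It is differentiable at the origin, since its last term is bounded by $\sqrt{|s|}\,|\xi|$. Let $f(\xi,\eta)$ be the solution $s$ of $\gamma(\xi,s)=\eta$. Then $f$ is locally Lipschitzian and strictly quasiconvex, $D=\mathbb R^2$ and $\nabla f(0)=(0,1)$. For $s>0$ one has $f(\sqrt s/8,cs)=s$ with $c:=1-\frac1{64}+\frac2{65}>1$. Hence (1) fails and $\partial^Rf(0)=\emptyset$.

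The second one, a classical function, shows that $\partial^Q$ has an obstruction of its own.

**Example.** Let $f(\xi,\eta):=\eta/\xi$ on $]0,1[^2$, and $f:=+\infty$ elsewhere. If $y\in\partial^Qf(x)$, then $y=\nabla f(x)$, and $y\in\partial^Qf(tx)$ for $t\in]0,1[$. As $\nabla f(tx)=\nabla f(x)/t$, this is impossible. Thus $\partial^Qf$ is empty everywhere.

We end this section with two elementary facts.

**Lemma 1** *Let $C$ be a set, $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $\psi:C\to\mathbb R$. Suppose that $\sup\{\psi(z):\varphi(z)\le s\}\le s+o(|s|)$ as $s\to0$. Then $\varphi\ge q\circ\psi$ on $C$ for some $q\in Q$.*

Proof. Set $q(t):=\min(t,\inf\{\varphi(z):\psi(z)\ge t\})$. This function is nondecreasing and $\varphi\ge q\circ\psi$. Given $\varepsilon\in]0,1[$ and a small $t\ne0$, the supremum in the statement is less than $t$ for $s:=t-\varepsilon|t|$. Hence $t-\varepsilon|t|\le q(t)\le t$. By monotonicity $q(0)=0$, and $q\in Q$. □

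**Lemma 2** *If $N\subset D$ is measurable and $\mathcal H^{n-1}(N\cap f^{-1}(t))=0$ for a.e. $t$, then $|N|=0$.*

Proof. The set $D$ is a countable union of measurable sets on which $f$ is Lipschitzian ([8] 3.1.8). At a.e. point of such a set, a Lipschitzian extension of the restriction of $f$ has gradient $\nabla f\ne0$. Apply the coarea formula ([8] 3.2.11) to these extensions. □

## 3 A sweeping lemma and its uses

In this section $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex, $\bar g$ is its l.s.c. hull, and $\Delta$ is the set of interior points of $\operatorname{dom}g$ at which $g$ is differentiable. For $x\in\Delta$ let $\ell_x$ be the affine function tangent to $g$ at $x$, and let
$$\Phi(x):=\{z:\bar g(z)=\ell_x(z)\}.$$
This set is closed and convex, and $x\mapsto\ell_x$ is continuous on $\Delta$. If $w\in\Delta\cap\Phi(x)$, then $\ell_w=\ell_x$ and $\Phi(w)=\Phi(x)$.

The next lemma says that a set cannot collapse when each of its points moves towards a point lying below its tangent plane. Its proof borrows the monotonicity argument by which displacement interpolation is shown to be injective (McCann [14]). Approximation by finitely many cones is also used in [2].

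**Lemma 3** *Let $B\subset\Delta$ be compact and let $\lambda\in]0,1[$. Let $Z\subset\mathbb R^d\times\mathbb R$ be such that for each $x\in B$ some $(z,c)\in Z$ satisfies $c<\ell_x(z)$. Then*
$$\{(1-\lambda)x+\lambda z:\ x\in B,\ (z,c)\in Z,\ c<\ell_x(z)\}$$
*contains a Borel set of measure $(1-\lambda)^d|B|$.*

Proof. By compactness there are finitely many $(z_i,c_i)\in Z$ with $\max_i(\ell_x(z_i)-c_i)>0$ for all $x\in B$. Let $B_i$ be the Borel set of those $x\in B$ for which $i$ is the first index attaining this maximum. It suffices to show that the sets $(1-\lambda)B_i+\lambda z_i$ are disjoint.

Let $x\in B_i$, $x'\in B_j$, $p:=\nabla g(x)$ and $p':=\nabla g(x')$. Adding the two maximality relations gives $\langle p-p',z_i-z_j\rangle\ge0$. If $(1-\lambda)x+\lambda z_i=(1-\lambda)x'+\lambda z_j$, it follows that
$$0\ge\langle p-p',x-x'\rangle=\big(g(x')-\ell_x(x')\big)+\big(g(x)-\ell_{x'}(x)\big).$$
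Both terms are nonnegative, so they vanish. Hence $\ell_x=\ell_{x'}$ and $i=j$. □

We will combine this lemma with the following observation.

$(*)$ *If $B$ is compact, $|B|>0$ and $V$ is bounded, then for $\lambda>0$ small enough every measurable subset of $(1-\lambda)B+\lambda V$ of measure at least $(1-\lambda)^d|B|$ meets $B$.*

Indeed, such a set lies within distance $O(\lambda)$ of $B$, and the measure of $\{w:0<d(w,B)\le\rho\}$ tends to $0$ with $\rho$.

Our first application is essentially known. It contains Larman's theorem on relative boundaries of faces [11], and for finite $g$ it follows from the disintegration theorem of Caravenna and Daneri [2]. We give a direct proof.

**Lemma 4** *Let $A\subset\Delta$ be measurable. Then a.e. $x\in A$ is interior to $\operatorname{co}(A\cap\Phi(x))$ relative to the affine hull of $\Phi(x)$. If $|\operatorname{dom}g\setminus A|=0$, then $A\cap\Phi(x)$ is dense in $\Phi(x)$ for a.e. $x\in A$.*

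Proof. We may suppose that $A$ is $\sigma$-compact. Let $V$ be a closed ball with rational center and radius. The set $G_V:=\{(x,z)\in A\times V:z\in\Phi(x)\}$ is $\sigma$-compact, and so is its first projection $A_V$. For $B\subset A_V$ compact, $\lambda\in]0,1[$ and $\delta\ge0$, let
$$W_\delta:=\{(1-\lambda)x+\lambda z:\ x\in B,\ z\in V,\ \bar g(z)\le\ell_x(z)+\delta\}.$$
These compact sets decrease to $W_0$ as $\delta\downarrow0$. Lemma 3, applied to the points $(z,\bar g(z)-\delta)$ with $z\in V\cap\operatorname{dom}\bar g$, therefore gives $|W_0|\ge(1-\lambda)^d|B|$.

The points $w=(1-\lambda)x+\lambda z$ with $(x,z)\in G_V$ and $\lambda\in]0,1[$ form a $\sigma$-compact set. By $(*)$ it meets every compact $B\subset A_V$ of positive measure, so it contains a.e. $w\in A_V$. For such a $w$ one has $\Phi(w)=\Phi(x)$, and $w-z$ is a positive multiple of $x-w$.

Now let $V$ vary. For a.e. $w\in A$, the closure of the convex cone $\Gamma$ generated by $(A\cap\Phi(w))-w$ contains $w-\Phi(w)$, hence $-\Gamma$. This closure is thus the linear span of $\Phi(w)-w$. A convex set which is dense in a finite dimensional space is the whole space, so $\Gamma$ equals this span. This is the first assertion.

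Suppose $|\operatorname{dom}g\setminus A|=0$ and let $\lambda$ be rational. The set of $x\in A_V$ such that $(1-\lambda)x+\lambda z\in A$ for some $z\in V\cap\Phi(x)$ is $\sigma$-compact. It meets every compact $B\subset A_V$ of positive measure, because $W_0$ is a subset of $\operatorname{cl}\operatorname{dom}g$ of positive measure. So it contains a.e. point of $A_V$. Taking $V$ small and $\lambda$ close to $1$, we get the second assertion. □

We can now prove the envelope theorem. It says that a.e. tangent plane can be moved at constant velocity so as to remain a minorant up to first order.

**Theorem 5** *Let $g_s:\mathbb R^d\to\overline{\mathbb R}$, $s\in\mathbb R$, be convex functions, nonincreasing in $s$, with $g_0=g$. Let $A$ be the set of $x\in\Delta$ such that $s\mapsto g_s(x)$ has a finite derivative $v(x)$ at $0$. Then for a.e. $x\in A$ there is an affine function $b$ with $b(x)=v(x)$ such that, uniformly on bounded sets,*
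$$g_s\ge\ell_x+sb-o(|s|)\qquad(s\to0).\tag{3}$$
*If $|\operatorname{dom}g\setminus A|=0$, then for a.e. $x\in A$ one also has $x\in\operatorname{ri}\Phi(x)$ and $g_s(z)=\ell_x(z)+sb(z)+o(s)$ for each $z\in\operatorname{ri}\Phi(x)$.*

Proof. By monotonicity, $v$ may be computed along $s=\pm1/k$. Hence $A$ and $v$ are measurable. By the theorems of Egorov and Lusin, and by monotonicity again, $A$ is, up to a null set, a countable union of compact sets $E$ on which $v$ is continuous and $g_s=g+sv+o(s)$ uniformly.

We first define $b$. Let $x\in A$ satisfy the first conclusion of Lemma 4. Suppose $x=\sum t_iw_i$ is a convex combination of points of $A\cap\Phi(x)$. The function $s\mapsto\sum t_ig_s(w_i)-g_s(x)$ is nonnegative near $0$ and vanishes at $0$, so that $v(x)=\sum t_iv(w_i)$. Any finite family in $A\cap\Phi(x)$ occurs with positive weights in such a combination. Perturbing the weights, we see that $\sum\mu_iv(w_i)=0$ whenever $\sum\mu_i=0$ and $\sum\mu_iw_i=0$. Thus $v$ coincides on $A\cap\Phi(x)$ with an affine function $b_x$.

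Now fix one of the sets $E$, a closed ball $V$ with center $0$ and integer radius, and an affine function $\varphi$ with rational coefficients. Let $N$ be the set of $x\in E$ such that, for arbitrarily small $s>0$, some $z\in V$ satisfies
$$g_s(z)<\ell_x(z)+s\varphi(z).\tag{4}$$
Let $M$ be the set of $x\in E$ for which there are $z\in V$ and $\lambda\in]0,1[$ with
$$w:=(1-\lambda)x+\lambda z\in E\cap\Phi(x),\qquad v(w)\le(1-\lambda)v(x)+\lambda\varphi(z).$$
The set $N$ is a $G_\delta$ and $M$ is $\sigma$-compact. We claim that $|N\setminus M|=0$.

Otherwise, take a compact $B\subset N\setminus M$ with $|B|>0$ and fix $\lambda$ as in $(*)$. For $\delta>0$ apply Lemma 3 to
$$Z:=\{(z,c)\in V\times\mathbb R:\ g_s(z)<c+s\varphi(z)\text{ for some }s\in]0,\delta[\}.$$
By $(*)$ we get $x,w\in B$, $z\in V$ and $s\in]0,\delta[$ satisfying (4) and $w=(1-\lambda)x+\lambda z$. The convexity of $g_s$ and the uniform expansions at $x$ and $w$ give
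$$0\le g(w)-\ell_x(w)\le s\big[(1-\lambda)v(x)+\lambda\varphi(z)-v(w)+o(1)\big].$$
Let $\delta\to0$ and pass to a cluster point of $(x,z,w)$. Its first component belongs to $B\cap M$, a contradiction. The claim is proved.

If $\varphi<b_x$ on $V$, then $x\notin M$, because any $w$ as in the definition of $M$ satisfies $v(w)=(1-\lambda)v(x)+\lambda b_x(z)$. There are countably many triples $(E,V,\varphi)$. Hence, for a.e. $x\in A$ and all $V,\varphi$ with $\varphi<b_x$ on $V$, one has $g_s\ge\ell_x+s\varphi$ on $V$ for small $s>0$. This is (3) for $s>0$, with $b:=b_x$. Monotonicity served only to choose the sets $E$, so the same argument applies to $g_{-s}$, $-v$, $-b_x$. It gives (3) for $s<0$.

Finally, if $|\operatorname{dom}g\setminus A|=0$, Lemma 4 gives $x\in\operatorname{ri}\Phi(x)\subset\operatorname{co}(A\cap\Phi(x))$ for a.e. $x\in A$. At each point $z$ of this convex hull, convexity yields $g_s(z)\le\ell_x(z)+sb(z)+o(s)$. The reverse inequality is (3). □

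## 4 Linear-fractional minorants

We return to the quasiconvex function $f$. After permuting the coordinates and changing a sign, it suffices to study the part $D'$ of $D$ on which the last partial derivative is negative. We write the points of $\mathbb R^n$ as $(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$ and set
$$h(\xi,t):=\inf\{\eta:f(\xi,\eta)<t\}.$$
This function is convex in $\xi$ and nonincreasing in $t$.

**Lemma 6** *Let $x=(\xi_0,\eta_0)\in D'$ and write $y=\kappa(p,-1)$ with $\kappa>0$. Then*
$$h(\xi,r+s)=\eta_0+\langle p,\xi-\xi_0\rangle-s/\kappa+o(\|\xi-\xi_0\|+|s|).$$

Proof. Let $\bar\eta$ be the affine part of the right-hand side and let $\varepsilon>0$. For $\|\xi-\xi_0\|+|s|\le\rho$ one has $f(\xi,\bar\eta\pm\varepsilon\rho)=r+s\mp\kappa\varepsilon\rho+o(\rho)$. For small $\rho>0$, the interval $\{\eta:f(\xi,\eta)<r+s\}$ thus contains $\bar\eta+\varepsilon\rho$ but not $\bar\eta-\varepsilon\rho$. Its infimum lies between these numbers. □

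The following is our main result. No semicontinuity is assumed.

**Theorem 7** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex. For a.e. $x\in D$ there is an affine function $a$ on $\mathbb R^n$, with $a(x)=1$, having the following properties:*

*(a) for all $\rho,\varepsilon>0$ there is $\delta>0$ such that, for $\|z\|\le\rho$ and $|s|<\delta$,*
$$f(z)\le f(x)+s\ \Longrightarrow\ \langle\nabla f(x),z-x\rangle\le s\,a(z)+\varepsilon|s|;$$

*(b) for each compact set $C\subset[a>0]$ there is $q\in Q$ such that*
$$f(z)\ge f(x)+q\left(\frac{\langle\nabla f(x),z-x\rangle}{a(z)}\right)\qquad\forall z\in C.$$

*Moreover, for every $r\in\mathbb R$, the same holds at $\mathcal H^{n-1}$-a.e. point of $D\cap f^{-1}(r)$.*

Proof. Property (a) implies (b), by Lemma 1 with $\varphi:=f-r$ and $\psi:=\langle y,\cdot-x\rangle/a$. Also, (a) is unchanged if its premise is replaced by $f(z)<r+s$, as one sees by approximating $s$ from above. We prove it in this form.

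Fix $r\in f(D')$ and set $g_s:=h(\cdot,r+s)$. By Lemma 6 the convex function $g:=g_0$ is finite on a nonempty open set, so it omits the value $-\infty$. The same lemma shows that $D'\cap f^{-1}(r)$ lies in the graph of $g$ over the set $A$ of Theorem 5, with $v(\xi_0)=-1/\kappa$. Since $g$ is locally Lipschitzian inside its domain, null subsets of $A$ lift to $\mathcal H^{n-1}$-null sets. Thus (3) holds at $\xi_0$ for $\mathcal H^{n-1}$-a.e. $x=(\xi_0,\eta_0)\in D'\cap f^{-1}(r)$.

For such an $x$ set $a(\xi,\eta):=-\kappa b(\xi)$, so that $a(x)=1$. If $z=(\xi,\eta)$ and $f(z)<r+s$, then $\eta\ge g_s(\xi)$. Hence, uniformly for bounded $z$,
$$\langle y,z-x\rangle=\kappa(\ell_{\xi_0}(\xi)-\eta)\le s\,a(z)+o(|s|).$$
This proves the last assertion.

The first one follows by Lemma 2, once we know that the exceptional set is measurable. For fixed $\rho,\varepsilon,\delta$, the implication with strict premise defines a closed set of quadruples $(x,r,y,a)$. So the pairs $(x,a)$ satisfying $x\in D$, $a(x)=1$ and (a) form a Borel set. Its projection on $D$ is analytic, hence measurable. □

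The denominator in (b) cannot be omitted, even locally, as the function $\eta/\xi$ shows. It is harmless for $\partial^R$.

**Corollary 8** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex. For a.e. $x\in D$, relation (1) holds with $y=\nabla f(x)$ for each $\varepsilon>0$, and*
$$\partial^Rf(x)=\{\nabla f(x)\}\cap\partial^*f(x).$$
*If $f$ is u.s.c., then $\partial^Rf(x)=\{\nabla f(x)\}$ for a.e. $x\in D$.*

Proof. Take for $C$ a small ball around $x$. Since $a(x)=1$, one has $q(\langle y,u\rangle/a(x+u))=(1+o(1))\langle y,u\rangle$, which gives (1). The remaining requirement for $y\in\partial^Rf(x)$ is that $x$ minimize $f$ on $x+\ker y$. By (2) this is equivalent to $y\in\partial^*f(x)$, and it holds when $[f<r]$ is open. □

Penot points out in [16] that $\partial^Rf(x)$ can be nonempty only if $x$ minimizes $f$ on a hyperplane. At a.e. regular point of a quasiconvex function, this condition is therefore also sufficient. We also obtain an integration result.

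**Corollary 9** *Two locally Lipschitzian quasiconvex functions on $\mathbb R^n$ with the same $R$-subdifferential differ by a constant.*

Proof. At a.e. point both functions are differentiable. If one of the two gradients is nonzero, it is (a.e.) an $R$-subgradient of both functions, hence equal to the other gradient. So the gradients agree a.e. □

## 5 Characterizations via faces

For $x\in D$, consider the *face* of $x$ and the (translated) Crouzeix function:
$$F(x):=\{z\in\operatorname{cl}[f<r]:\langle y,z-x\rangle=0\},\qquad \sigma_x(s):=\sup\{\langle y,z-x\rangle:f(z)\le r+s\}.$$
One has $x\in F(x)$ and $\sigma_x(0)=0$. All faces are bounded when the sublevel sets are.

Call $r$ *ordinary* if $f^{-1}(r)$ has empty interior. All but countably many values are ordinary, so $f(x)$ is ordinary for a.e. $x\in D$ by Lemma 2. In that case, with $\bar f$ the l.s.c. hull of $f$,
$$\operatorname{cl}[f<r]=\bigcap_{t>r}\operatorname{cl}[f<t]=[\bar f\le r].\tag{5}$$
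Indeed, by convexity the interior of the intersection lies in each $[f<t]$, hence in $[f\le r]$. Since $r$ is ordinary, this interior lies in $\operatorname{cl}[f<r]$. It is nonempty, hence dense in the intersection.

**Theorem 10** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex. For a.e. $x\in D$, with $a$ as in Theorem 7, the following assertions hold.*

*(a) One has $x\in\operatorname{ri}F(x)\subset D$. For each $z\in\operatorname{ri}F(x)$,*
$$f(z)=f(x),\qquad a(z)>0,\qquad\nabla f(z)=\nabla f(x)/a(z).$$
*In particular $1/\|\nabla f\|$ is affine on $\operatorname{ri}F(x)$.*

*(b) If $F(x)$ is bounded, then $\sigma_x$ has at $0$ the right derivative $\max_{F(x)}a$ and the left derivative $\min_{F(x)}a$.*

Proof. We first show that for a.e. $x\in D'$
$$x\in\operatorname{ri}F(x)\subset D.\tag{6}$$
The function $h$ is measurable, since $h(\xi,t)=\inf\{h(\xi,t'):t'\in\mathbb Q,\ t'<t\}$. The monotone function $h(\xi,\cdot)$ has a finite derivative at a.e. point where it is finite. By Fubini's theorem, for all $r\in f(D')$ outside a null set, the family $g_s=h(\cdot,r+s)$ satisfies $|\operatorname{dom}g\setminus A|=0$.

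Fix such an $r$. For $\mathcal H^{n-1}$-a.e. $x=(\xi_0,\eta_0)\in D'\cap f^{-1}(r)$, all the conclusions of Theorem 5 hold at $\xi_0$. Take such an $x$, define $a$ as in the proof of Theorem 7, and let $e:=(0,-1/\kappa)$, so that $\langle y,e\rangle=1$. The face $F(x)$ is the graph of $\ell_{\xi_0}$ over $\Phi(\xi_0)$. Hence $x\in\operatorname{ri}F(x)$, and for each $z\in\operatorname{ri}F(x)$ and small $s\ne0$ there are points
$$z_s=z+s\,a(z)e+o(s)\quad\text{with}\quad f(z_s)\le r+s.\tag{7}$$
As $g_s$ is nonincreasing in $s$, one has $a\ge0$ on $\operatorname{ri}F(x)$. As $a(x)=1$, one even has $a>0$ there.

Let $z\in\operatorname{ri}F(x)$. Theorem 7 (b) gives $f(z+u)\ge r+\langle y,u\rangle/a(z)+o(\|u\|)$. For the reverse estimate write $z=(1-\mu)x+\mu z'$ with $z'\in\operatorname{ri}F(x)$ and $\mu\in]0,1[$. Given $\varepsilon,\rho>0$ and $\|u\|\le\rho$, choose $s\ne0$ with
$$\varepsilon\rho\le s-\langle y,u\rangle/a(z)\le2\varepsilon\rho,$$
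and define $x'$ by $z+u=(1-\mu)x'+\mu z'_s$. Then $x'-x=O(\rho)$. Since $a(z)=1-\mu+\mu a(z')$,
$$(1-\mu)\langle y,x'-x\rangle=\langle y,u\rangle-\mu s\,a(z')+o(\rho)\le(1-\mu)s-a(z)\varepsilon\rho+o(\rho).$$
For small $\rho$, differentiability at $x$ gives $f(x')\le r+s$. By quasiconvexity,
$$f(z+u)\le r+s\le r+\langle y,u\rangle/a(z)+2\varepsilon\rho.$$
Therefore $z\in D$. So (6) holds at $\mathcal H^{n-1}$-a.e. point of $D'\cap f^{-1}(r)$, for a.e. $r$.

To apply Lemma 2 we check measurability. On the set of $x\in D$ with $f(x)$ ordinary, (5) expresses $F$ as a multimapping with closed graph composed with the Borel map $x\mapsto(x,r,y)$. Hence there are Borel maps $w_k$ with $F(x)=\operatorname{cl}\{w_k(x):k\ge1\}$ ([19] Theorem 14.5). A point $z\in F(x)$ is in $\operatorname{ri}F(x)$ iff for each $k$ there is an integer $m\ge1$ with $z+(z-w_k(x))/m\in F(x)$. Thus the graph of $\operatorname{ri}F$ is Borel, and the set where (6) fails is analytic. So (6) holds a.e. on $D'$, and likewise on $D$.

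Now let $x\in D$ satisfy (5), (6) and the conclusion of Theorem 7 for some $a$. Let $z\in\operatorname{ri}F(x)$. This point is a limit of points of $[f<r]$ and, by (2), of points of $[f>r]$. As $f$ is continuous at $z$, we get $f(z)=r$. By (2) again, $\langle\nabla f(z),u\rangle<0$ implies $\langle y,u\rangle\le0$. So $y=c\nabla f(z)$ for some $c>0$.

Fix $e$ with $\langle y,e\rangle=1$. Differentiability at $z$ provides points $z+sce+o(s)$ in $[f\le r+s]$. Theorem 7 (a) gives $sc\le sa(z)+o(|s|)$ for both signs of $s$, so that $c=a(z)$. This proves (a), and shows that (7) holds for the present $x$.

Let $F(x)$ be bounded. By (7), $\sigma_x(s)\ge sa(z)+o(|s|)$ for each $z\in\operatorname{ri}F(x)$. For the upper estimate consider the convex sets
$$C_s:=\{z:f(z)\le r+s,\ \langle y,z-x\rangle\ge-2|s|\}.$$
For small $s\neq0$ they contain the points $x_s$ of (7), which tend to $x$. In particular the supremum defining $\sigma_x(s)$ may be taken over $C_s$. By (2) and (5), any limit of points of $C_{s_k}$ with $s_k\to0$ lies in $F(x)$. So, given $\varepsilon>0$, the compact set $\{z:d(z,F(x))=\varepsilon\}$ misses $C_s$ for small $s$. Being connected, $C_s$ then lies within distance $\varepsilon$ of $F(x)$. Theorem 7 (a) now yields $\sigma_x(s)\le\max_{z\in F(x)}sa(z)+o(|s|)$, which proves (b). □

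In particular, for bounded faces, the obstruction in our second example is almost everywhere the only one.

**Corollary 11** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex. For a.e. $x\in D$ such that $F(x)$ is bounded:*

*(a) $\partial^Qf(x)=\{\nabla f(x)\}$ if $\nabla f$ is constant on $\operatorname{ri}F(x)$, and $\partial^Qf(x)=\emptyset$ otherwise;*

*(b) if $f$ is bounded below, $\partial^<f(x)$ is nonempty iff $\nabla f$ is bounded on $\operatorname{ri}F(x)$.*

Proof. (a) If $\nabla f$ is constant on $\operatorname{ri}F(x)$, then $a=1$ on $F(x)$ and $\sigma_x'(0)=1$. Lemma 1, with $C:=\mathbb R^n$, gives $y\in\partial^Qf(x)$. Conversely, if $\partial^Qf(x)$ is nonempty, it is $\{y\}$. The defining inequality then shows that $y\in\partial^Qf(z)$, hence $\nabla f(z)=y$, for each $z\in\operatorname{ri}F(x)$.

(b) The elements of $\partial^<f(x)$ are positive multiples $\lambda y$ of $y$ ([16] Proposition 24). Moreover $\lambda y\in\partial^<f(x)$ iff $\lambda\sigma_x(s)\le s$ for all $s\in[\inf f-r,0[$. This interval is bounded and $\sigma_x$ is nondecreasing. So such a $\lambda$ exists iff the left derivative $\min_{F(x)}a$ is positive. By Theorem 10 (a), this means that $\nabla f$ is bounded on $\operatorname{ri}F(x)$. □

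**Corollary 12** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be strictly quasiconvex. Then for a.e. $x\in D$*
$$\partial^Qf(x)=\partial^Rf(x)=\{\nabla f(x)\},\qquad\sigma_x'(0)=1.$$
*If $f$ is also bounded below, $\partial^<f(x)$ is nonempty for a.e. $x\in D$.*

Proof. For a.e. $x\in D$, the function $f$ is constant on $\operatorname{ri}F(x)$, so that $F(x)=\{x\}$. Apply Theorem 10 and Corollary 11. □

This has a meaning in sensitivity analysis. For $x\in D$, the relation $y\in\partial^Qf(x)$ says exactly that the performance function $t\mapsto\inf\{f(z):\langle y,z-x\rangle\ge t\}$ has value $f(x)$ and derivative $1$ at $0$. Thus, for a strictly quasiconvex $f$, the Lagrange multiplier of this problem is the derivative of its value at a.e. regular point.

## 6 The infinite dimensional case

The factor $(1-\lambda)^d$ in Lemma 3 degenerates as $d$ grows, and we now show that the conclusion of Corollary 8 is lost as well. Dvoretzky's theorem [7] ensures that for each infinite dimensional Banach space $W$ and each $N$ there is a linear map $J:\ell_2^N\to W$ with $\frac12\|t\|\le\|Jt\|\le\|t\|$. The idea of using it to build a curve which is absolutely continuous against each functional, but badly nondifferentiable, comes from the work of Dilworth and Girardi on Pettis integrals [6].

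**Theorem 13** *On each infinite dimensional Banach space $X$ there are a Lipschitzian quasiconvex function $f$ and a vector $e$ such that:*

*(a) $f(z+te)\ge f(z)+t/3$ for all $z\in X$ and $t\ge0$;*

*(b) for each $z\in X$, one has $\partial^Rf(z+te)=\emptyset$ for a.e. $t\in\mathbb R$.*

By Corollary 8 and Fubini's theorem, no such function exists on $\mathbb R^n$.

Proof. Write $X=Y\times\mathbb R$ and $e:=(0,1)$. We first construct a biorthogonal system $(u_{mj},u_{mj}^*)$ in $Y\times Y^*$, indexed by $m\ge1$ and $1\le j\le N_m$, with $N_m\to\infty$ and
$$\|u_{mj}\|\le2^{-m},\qquad\frac1{N_m}\sum_j|u_{mj}^*(x)|\le2^{-m}\|x\|\quad\forall x\in Y.\tag{8}$$
Suppose the blocks of index $i<m$ are chosen. Then $\Pi x:=x-\sum_{i<m}\sum_ju_{ij}^*(x)u_{ij}$ is a projection onto a closed infinite dimensional subspace $Y_m$. Take $J:\ell_2^N\to Y_m^*$ as above and define $S:Y_m\to\ell_2^N$ by $\langle Sx,t\rangle=\langle Jt,x\rangle$. Then $\|S\|\le1$, and the image of the unit ball contains the open ball of radius $1/2$.

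Choose $u_{mj}\in Y_m$ of norm at most $2^{-m}$ such that $3\cdot2^mSu_{mj}$ is the $j$-th unit vector. Set $u^*_{mj}(x):=3\cdot2^m(S\Pi x)_j$. The enlarged system is biorthogonal, and the mean in (8) is at most $3\cdot2^m\|\Pi\|N^{-1/2}\|x\|$. It remains to take $N_m:=N$ large.

Let $\omega_{mj}$ be the $1$-periodic function given on $[0,1]$ by
$$\omega_{mj}(t):=\max\Big(0,\ \min\Big(t-\frac{j-1}{N_m},\ \frac j{N_m}-t\Big)\Big).$$
Split the positive integers into infinite sets $M_k$, $k\ge1$. Put $\varepsilon_k:=\sum_{m\in M_k}2^{-m}$, so that $\varepsilon_k\le1$ and $\varepsilon_k\to0$. Let
$$G_k(x,t):=\sum_{m\in M_k}\sum_ju_{mj}^*(x)\,\omega_{mj}(t).$$
By (8), $G_k(x,\cdot)$ is periodic and absolutely continuous, vanishes at $0$, and has variation at most $\varepsilon_k\|x\|$ on $[0,1]$. In particular $G_k(\cdot,t)$ is a linear form of norm at most $1$. Set
$$g_k(x,t):=\sup_{s\in\mathbb R}\big(G_k(x,s)-|t-s|\big),\qquad\zeta(x,t):=2t-\sum_{k\ge1}2^{-k}g_k(x,t).$$
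The function $\zeta$ is concave and $1$-Lipschitzian in $x$, and its difference quotients in $t$ lie in $[1,3]$. Let $f(x,\eta)$ be the solution $t$ of $\zeta(x,t)=\eta$. Then $f$ is Lipschitzian and satisfies (a). It is quasiconvex, since $[f\le t]=\{(x,\eta):\eta\le\zeta(x,t)\}$.

To prove (b), fix $x\in Y$ and consider the closed periodic sets
$$T_k:=\{t:\ |G_k(x,s)-G_k(x,t)|\le\tfrac12|s-t|\quad\forall s\in\mathbb R\}.$$
The Hardy-Littlewood maximal inequality gives $|[0,1]\setminus T_k|\le c\,\varepsilon_k\|x\|$ with an absolute constant $c$. So a.e. $t$ is irrational, is a density point of some $T_k$, and is a point where $\zeta(x,\cdot)$ has a derivative $\beta\in[1,3]$. As $\zeta(x,\cdot)$ is a Lipschitzian bijection, it suffices to show that $\partial^Rf(p)=\emptyset$ for such a $t$, where $p:=(x,\zeta(x,t))$.

Suppose $y\in\partial^Rf(p)$. Since $y$ is a Fréchet subgradient, $\langle y,e\rangle=1/\beta$. Given $m\in M_k$, choose $j$ such that $\omega:=\omega_{mj}$ has slope $\pm1$ near $t$, and let $u:=u_{mj}$. Replacing $x$ by $x+\theta u$ adds $\theta\omega$ to $G_k(x,\cdot)$ and leaves the other $G_i(x,\cdot)$ unchanged. If $|\theta|\le\frac12$ and $t'\in T_k$, the supremum defining $g_k(x+\theta u,t')$ is attained at $s=t'$. Hence $f$ takes the value $t'$ at
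$$p(\theta,t'):=\big(x+\theta u,\ \zeta(x,t')-2^{-k}\theta\,\omega(t')\big).$$

In particular $f$ is constant on the segment $\{p(\theta,t):|\theta|\le\frac12\}$, whose midpoint is $p$. So $y$ vanishes on its direction. Taking $\theta:=-\omega'(t)/2$, we get, as $t'\downarrow t$ in $T_k$,
$$\langle y,p(\theta,t')-p\rangle=\langle y,p(\theta,t')-p(\theta,t)\rangle=\big(1+2^{-k-1}/\beta+o(1)\big)(t'-t).$$
Now let $m\to\infty$ in $M_k$, choosing for each $m$ such a $t'$ close enough to $t$. Since $\|u\|\le2^{-m}$ and $0\le\omega\le1/N_m$, we obtain points $p_m\to p$ with $\langle y,p_m-p\rangle>0$ and
$$\frac{f(p_m)-f(p)}{\langle y,p_m-p\rangle}\to\frac1{1+2^{-k-1}/\beta}<1.$$
This contradicts (1). □
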